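# A Short Analysis of Optimistic Nash Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic Nash Value Iteration (Nash-VI) is a model-based self-play algorithm for zero-sum Markov games, due to Liu, Yu, Bai and Jin. Their main theorem says that it finds an $\epsilon$-approximate Nash equilibrium in $\tilde O(H^3SAB/\epsilon^2)$ episodes and has regret $O(\sqrt{H^2SABT\iota}+H^3S^2AB\iota^2)$. Here $H$ is the horizon, $S$ counts the states, $A$ and $B$ count the actions, $T$ is the number of steps played, and $\iota$ is a logarithmic factor.

We give a short proof of this theorem for the unmodified algorithm, with the same lower-order terms and logarithms. The only concentration result we cite is Bernstein's inequality for i.i.d. variables. One symmetric comparison shows that the bonus is neither too small nor too large. The optimistic value is then a bounded supermartingale under the true dynamics, which bounds the variances within each episode. The rest of the regret is a nonnegative cost whose total is bounded on every sample path.

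## 1 Introduction

We study how two players can learn an equilibrium of an unknown zero-sum Markov game by playing against each other. A model-based method estimates the transitions from past episodes, plans in the estimated game with an exploration bonus, and plays the resulting policy. Liu, Yu, Bai and Jin (2021) showed that one such method, Nash-VI with a Bernstein bonus, has the optimal leading-order dependence on the horizon, the number of states and the accuracy, up to logarithms.

Their proof moves between several variances. To prove optimism, it compares the empirical variance in the bonus with that of the Nash value. To bound the regret, it makes a different comparison with the true variance of the value of the policy being played. It then sums these variances along the observed trajectories, using a high-probability law of total variance. Each step needs its own concentration inequality. This raises a question:

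> *How much of this machinery does the sharp guarantee require?*

We show that most of it can be removed. The original proof is the simplest we know of, and Table 1 compares it with ours.

**Table 1.** Ingredients of the two proofs.

| | Liu et al. (2021, Appendix C) | This paper |
|---|---|---|
| Concentration of transitions | Bernstein, empirical Bernstein, and an $\ell_1$ bound | Bernstein |
| Variance comparisons | two (their Lemmas 22 and 23) | one |
| Value of the policy played | needed | not used |
| Sum of variances | high-probability lemma cited from Jin et al. (2018) | Jensen's inequality and telescoping |
| Martingale deviation bounds | three | one, proved directly |

Our contributions are the following.

- We give a self-contained proof of both parts of Theorem 4 of Liu et al. (2021). Their Hoeffding-bonus theorem follows in a few more lines.
- We obtain the logarithmic factor exactly as they state it. The final Cauchy–Schwarz step of the original proof incurs a harmonic sum, so as written it gives the leading term $\iota\sqrt{H^2SABT}$. Our proof has no such step and gives $\sqrt{H^2SABT\iota}$.

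### 1.1 Related work

**Markov games.** Bai and Jin (2020) analyzed self-play with upper and lower value estimates, and Xie et al. (2020) introduced coarse correlated equilibria into the planning step. Feng et al. (2023) later reached the leading sample complexity of Nash-VI with a different, model-free algorithm based on a reference-advantage decomposition.

The closest work is Liu et al. (2021), and we keep two of its steps, which we prove again. The first splits a value function into the Nash value and a remainder, and bounds the remainder entry by entry (their Lemma 19). The second is the induction showing that the estimates enclose the best-response values (their Lemma 20).

**Single-agent RL.** Several ideas we use come from the literature on Markov decision processes.

- The entrywise Bernstein bound with a $1/H$ loss is due to Azar et al. (2017).
- Zanette and Brunskill (2019) and Dann et al. (2019) use the gap between upper and lower estimates to control the error in a variance.
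- The inequality $\overline Q\ge r+P\overline V$ is the *strong optimism* of Simchowitz and Jamieson (2019). Our truncated cost resembles their clipping of surpluses.
- Telescoping squared values is an established way to sum variances (e.g., Zhang et al., 2021).
- Lee and Oh (2025) separate variances from visit counts with a free parameter, so that variances need only be summed in expectation. We use this idea in the analysis, with no change to the bonus.
- Summing tuple by tuple with the fixed variance of the optimal value is known to avoid a logarithm (see Zamir et al., 2026, Section 3.2).

What we add is the symmetric comparison in Lemma 3, and a way of combining these ideas that makes the remaining steps of the original proof unnecessary.

## 2 Preliminaries

An episodic zero-sum Markov game has horizon $H$, a set $\mathcal S$ of at most $S$ states, and a fixed initial state $s_1$. The max-player has at most $A$ actions and the min-player at most $B$.

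We call $x=(h,s,a,b)$ a *tuple* of step $h$. If the players choose $(a,b)$ in state $s$ at step $h$, the min-player pays the max-player a known reward $r(x)\in[0,1]$. The next state is then drawn from an unknown distribution $P_x$. For a distribution $q$ and a function $f$ on $\mathcal S$, we write $qf$ for the mean and $\operatorname{Var}_q f$ for the variance.

**Policies, best responses and Nash value.** Markov policies $\mu$ and $\nu$ give action distributions $\mu_h(\cdot|s)$ and $\nu_h(\cdot|s)$ for the two players. Their best-response values vanish at step $H+1$ and satisfy, with $x=(h,s,a,b)$,

$$
\begin{aligned}
V_h^{\dagger,\nu}(s)&=\max_a\ \mathbb E_{b\sim\nu_h(\cdot|s)}\big[r(x)+P_xV_{h+1}^{\dagger,\nu}\big],\\
V_h^{\mu,\dagger}(s)&=\min_b\ \mathbb E_{a\sim\mu_h(\cdot|s)}\big[r(x)+P_xV_{h+1}^{\mu,\dagger}\big].
\end{aligned}
$$

The Nash value is $V_h^\star=\max_\mu V_h^{\mu,\dagger}=\min_\nu V_h^{\dagger,\nu}$. Hence, for all $\mu$ and $\nu$,

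$$
0\le V_h^{\mu,\dagger}\le V_h^\star\le V_h^{\dagger,\nu}\le H-h+1. \tag{1}
$$

**Learning objective.** The pair $(\mu,\nu)$ is an *$\epsilon$-approximate Nash equilibrium* if $(V_1^{\dagger,\nu}-V_1^{\mu,\dagger})(s_1)\le\epsilon$. An algorithm plays $K$ episodes, for a total of $T=KH$ steps. If its policy in episode $k$ has marginals $\mu^k$ and $\nu^k$, then

$$
\operatorname{Regret}(K)=\sum_{k=1}^K\big(V_1^{\dagger,\nu^k}-V_1^{\mu^k,\dagger}\big)(s_1).
$$

## 3 Optimistic Nash Value Iteration

We recall the algorithm, outline the argument, and state the theorem.

### 3.1 Algorithm description

Nash-VI takes a constant $c$ and a failure probability $p$. Let $\iota=\log(SABT/p)$.

**Algorithm 1** (Nash-VI with the Bernstein bonus; Liu et al., 2021). In each episode $k=1,\dots,K$, set $\overline V_{H+1}=\underline V_{H+1}=0$ and perform the following two steps for $h=H,\dots,1$.

1. For each tuple $x$ of step $h$, let $n=N^k(x)$ be its number of visits in earlier episodes. If $n=0$, set $\overline Q(x)=H$ and $\underline Q(x)=0$. Otherwise let $\widehat P_x$ be the empirical distribution of the $n$ observed next states, and set

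$$
\begin{aligned}
\beta&=c\Big(\sqrt{\tfrac{\iota}{n}\operatorname{Var}_{\widehat P_x}\big[(\overline V_{h+1}+\underline V_{h+1})/2\big]}+\tfrac{H^2S\iota}{n}\Big),\\
\gamma&=\tfrac cH\,\widehat P_x(\overline V_{h+1}-\underline V_{h+1}),\\
\overline Q(x)&=\min\{r(x)+\widehat P_x\overline V_{h+1}+\beta+\gamma,\ H\},\\
\underline Q(x)&=\max\{r(x)+\widehat P_x\underline V_{h+1}-\beta-\gamma,\ 0\}.
\end{aligned}
$$

2. For each state $s$, choose a coarse correlated equilibrium (CCE), which always exists. This is a distribution $\pi_h(\cdot,\cdot|s)$ of $(a,b)$ whose expectation $\mathbb E_\pi$ satisfies (2) below. Set $\overline V_h(s)=\mathbb E_\pi\overline Q(x)$ and $\underline V_h(s)=\mathbb E_\pi\underline Q(x)$.

$$
\mathbb E_\pi\overline Q(x)\ge\max_{a'}\mathbb E_\pi\overline Q(h,s,a',b),\qquad
\mathbb E_\pi\underline Q(x)\le\min_{b'}\mathbb E_\pi\underline Q(h,s,a,b'). \tag{2}
$$

Then play the joint policy $\pi^k=\pi$ for one episode. After $K$ episodes, output the marginals $(\mu^{\rm out},\nu^{\rm out})$ of the policy from the first episode that minimizes $(\overline V_1-\underline V_1)(s_1)$.

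#### 3.1.1 Overview of techniques

**One comparison.** The bonus $\beta+\gamma$ is computed from a distribution and a function. We show that it changes by at most a constant factor when we exchange $\widehat P_x$ and $P_x$, or replace the function by any other one between $\underline V_{h+1}$ and $\overline V_{h+1}$. One direction of this statement gives optimism. The other bounds the price of optimism.

**Optimism controls the variance.** Rewards are nonnegative, so strong optimism makes $\overline V_h(s_h)$ a supermartingale with values in $[0,H]$. Its transition variances therefore sum to at most $H^2$ in expectation. This bound has no error term, so there is no need to pass to the value of $\pi^k$.

**A cost with a bounded total.** Let $\sigma_x^2=\operatorname{Var}_{P_x}V^\star_{h+1}$. We split the main part of the bonus as

$$
\sigma_x\sqrt{\iota/n}\ \le\ \lambda\sigma_x^2+\big(\sigma_x\sqrt{\iota/n}-\lambda\sigma_x^2\big)_+ .
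$$

The variance bound handles the first term inside each episode. The second term sums to at most $\iota/\lambda$ over all visits to $x$, whatever the algorithm does. Only this nonnegative cost has to be transferred from expectations to observed trajectories.

### 3.2 Theoretical guarantees

**Theorem 1** (Liu et al., 2021, Theorem 4). *Fix $c\ge231$. There is a constant $C_0$, depending only on $c$, such that for any $K\ge1$ and $p\in(0,1]$, Algorithm 1 satisfies both of the following with probability at least $1-p$.*

- *The output $(\mu^{\rm out},\nu^{\rm out})$ is an $\epsilon$-approximate Nash equilibrium whenever $K\ge C_0\,(H^3SAB\iota/\epsilon^2+H^3S^2AB\iota^2/\epsilon)$.*
- $\operatorname{Regret}(K)\le C_0\,\big(\sqrt{H^2SABT\iota}+H^3S^2AB\iota^2\big)$.

The proof is in Appendix A, and Remark 6 there treats the Hoeffding bonus. We have not tried to optimize the constants.

## 4 Conclusion

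The sharp guarantee for Nash-VI follows from Bernstein's inequality, one comparison of bonuses, and the supermartingale property of the optimistic value. The factor $AB$ enters when we add up the costs of all $HSAB$ tuples. The argument therefore does not address whether a model-based method can replace $AB$ by $A+B$.

## Appendix A. Proof of Theorem 1

If $AB=1$, each player has only one policy and the theorem is trivial. We therefore assume $AB\ge2$, which gives $\iota\ge\log(2K)>1/2$ and $e^{-\iota}\le p/2$.

When an episode $k$ and a tuple $x$ of step $h$ are fixed, we abbreviate

$$
P=P_x,\quad \widehat P=\widehat P_x,\quad U=\overline V_{h+1},\quad L=\underline V_{h+1},\quad D=U-L,\quad V^\star=V^\star_{h+1}.
$$

If $n=N^k(x)\ge1$, we also put $\eta=\iota/n$ and $\rho=H^2S\eta$. The number $\sigma_x^2=\operatorname{Var}_PV^\star$ depends only on $x$.

We start with the high-probability event.

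**Lemma 2.** *There is an event $E$ of probability at least $1-p/2$ on which, for every episode and every tuple with $n\ge1$,*

$$
|(\widehat P-P)V^\star|\le3\sigma_x\sqrt\eta+3\rho, \tag{3}
$$

$$
|(\widehat P-P)g|\le \frac{P|g|}{2H}+8\rho\qquad\text{for all } g:\mathcal S\to[-H,H]. \tag{4}
$$

*Proof.* We use Bernstein's inequality in the following form (Boucheron et al., 2013, Section 2.8). The average of $n$ i.i.d. variables in $[0,R]$ with variance $v$ is within $\sqrt{2v\ell/n}+2R\ell/(3n)$ of its mean, except with probability at most $2e^{-\ell}$. For $\ell=4\iota$, this deviation is at most $3\sqrt{v\eta}+3R\eta$.

Draw $K$ independent next states for each tuple in advance, and reveal one at each visit. For each tuple and each $n\le K$, apply the inequality to the first $n$ samples, for the function $V^\star$ and for the indicator of each state. The total failure probability is at most

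$$
2(S+1)\,SABT\,e^{-4\iota}\le \frac{4Sp}{(SABT)^3}\le \frac p2 .
$$

The bound for $V^\star$ gives (3). The bound for the indicator of $s'$ and the AM–GM inequality give

$$
|\widehat P(s')-P(s')|\le3\sqrt{P(s')\eta}+3\eta\le\frac{P(s')}{2H}+8H\eta .
$$

Multiplying by $|g(s')|$ and summing over $s'$ gives (4). ∎

The next lemma contains everything we need to know about the bonus. Define

$$
w(q,f)=\sqrt{\eta\operatorname{Var}_qf}+\frac{qD}{H}+\rho,
\qquad\text{so that}\qquad
\beta+\gamma=c\,w\Big(\widehat P,\frac{U+L}2\Big).
$$

**Lemma 3.** *Suppose that $E$ holds, $n\ge1$, and $0\le L\le V^\star\le U\le H$. Let $q,q'\in\{P,\widehat P\}$, and let $f,f'$ be any functions lying pointwise between $L$ and $U$. Then*

$$
\operatorname{Var}_qf\le4\operatorname{Var}_{q'}f'+4H\,q'D+16H\rho, \tag{5}
$$

*and $w(q,f)\le21\,w(q',f')$. Consequently,*

$$
|(\widehat P-P)f|\ \le\ 11\,w(P,V^\star)\ \le\ \beta+\gamma\ \le\ 21c\,w(P,V^\star). \tag{6}
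$$

*Proof.* For $0\le g\le H$, inequality (4) gives $|\widehat Pg-Pg|\le Pg/2+8\rho$. So for every choice of $q$ and $q'$,

$$
qg\le2q'g+16\rho. \tag{7}
$$

Let $m=q'f'$. Applying (7) to $g=(f-m)^2/H$ gives

$$
\operatorname{Var}_qf\le q\big[(f-m)^2\big]\le2q'\big[(f-m)^2\big]+16H\rho .
$$

Since $|f-f'|\le D\le H$, we have $(f-m)^2\le2(f'-m)^2+2HD$. This proves (5).

Write $w'=w(q',f')$. Multiply (5) by $\eta$ and use $H^2\eta\le\rho$ to get

$$
\eta\operatorname{Var}_qf\le4\eta\operatorname{Var}_{q'}f'+4\rho\,\frac{q'D}H+16\rho^2\le(4w')^2 .
$$

Together with (7) for $g=D$, this gives $w(q,f)\le4w'+2q'D/H+17\rho\le21w'$.

For the first inequality in (6), add (3) to (4) with $g=f-V^\star$, noting that $|g|\le D$. The other two compare $w(P,V^\star)$ with $w(\widehat P,(U+L)/2)$ in each direction, using $c\ge231=11\cdot21$. ∎

We can now prove optimism with respect to the true transitions.

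**Lemma 4.** *Suppose that $E$ holds. Fix an episode, and let $\mu,\nu$ be the marginals of its policy. For every $h\le H+1$,*

$$
0\le\underline V_h\le V_h^{\mu,\dagger}\le V_h^\star\le V_h^{\dagger,\nu}\le\overline V_h\le H. \tag{8}
$$

*Moreover, every tuple $x$ satisfies*

$$
\overline Q(x)\ge\min\{r(x)+PU,\ H\},\qquad \underline Q(x)\le r(x)+PL. \tag{9}
$$

*Proof.* At step $H+1$ all the values are zero, so (8) holds. Assume (8) at step $h+1$, and let $x$ be a tuple of step $h$. If $n=0$, then (9) is immediate. If $n\ge1$, it follows from (6) with $f=U$ and $f=L$.

By (9), the induction hypothesis and (1),

$$
\overline Q(x)\ge r(x)+PV_{h+1}^{\dagger,\nu},\qquad \underline Q(x)\le r(x)+PV_{h+1}^{\mu,\dagger}.
$$

Substituting these into the right-hand sides of (2) gives $\overline V_h\ge V_h^{\dagger,\nu}$ and $\underline V_h\le V_h^{\mu,\dagger}$. The remaining inequalities in (8) follow from (1) and from $\underline Q\ge0$, $\overline Q\le H$. ∎

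Let $x_h=(h,s_h,a_h,b_h)$, for $h=1,\dots,H$, be the tuples visited in episode $k$. Let $\mathbb E_k$ denote expectation given everything that happens before this episode is played. Thus $\mathbb E_k$ averages over one trajectory of $\pi^k$ in the true game, with all counts and estimates held fixed. We never condition on $E$. For episode $k$ we use only that (3) and (4) hold for these fixed estimates.

**Lemma 5.** *On $E$, every episode satisfies $\ \mathbb E_k\sum_{h=1}^H\operatorname{Var}_{P_{x_h}}\overline V_{h+1}\le H^2$.*

*Proof.* Put $W_h=H-\overline V_h$. Since $r\ge0$ and $U\le H$, (9) gives $\overline Q(x)\ge PU$. Hence $0\le W_h(s)\le\mathbb E_\pi[P_xW_{h+1}]$, and Jensen's inequality gives

$$
W_h(s)^2\le\mathbb E_\pi\big[(P_xW_{h+1})^2\big]=\mathbb E_\pi\big[P_x(W_{h+1}^2)-\operatorname{Var}_{P_x}\overline V_{h+1}\big].
$$

Set $s=s_h$, take $\mathbb E_k$, and sum over $h$. The squares telescope, and $W_{H+1}^2=H^2$. ∎

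**Proof of Theorem 1.** Let $\Delta_k$ be the value of $(\overline V_1-\underline V_1)(s_1)$ in episode $k$. We will bound $\sum_k\Delta_k$. Set $\lambda=\min\{H^{-2},\sqrt{SAB\iota/T}\}$, and define the cost of a visit by

$$
y(x,0)=H,\qquad y(x,n)=\Big(\sigma_x\sqrt{\iota/n}-\lambda\sigma_x^2\Big)_++\frac{H^2S\iota}{n}\quad(n\ge1).
$$

The cost of episode $k$ is $Y_k=\sum_{h=1}^Hy\big(x_h,N^k(x_h)\big)$.

*Step 1: the gap is bounded by the expected cost.* Suppose that $E$ holds. By (8), Lemma 3 applies to every tuple with $n\ge1$. For such a tuple, the update rule and (6) give

$$
(\overline Q-\underline Q)(x)\le\widehat PU-\widehat PL+2(\beta+\gamma)\le PD+4(\beta+\gamma)\le PD+84c\,w(P,V^\star).
$$

Now use the definition of $y$, and then (5) with $q=q'=P$, $f=V^\star$ and $f'=U$. Since $\lambda\le H^{-2}$ and $\rho\le y(x,n)$,

$$
w(P,V^\star)\le y(x,n)+\lambda\sigma_x^2+\frac{PD}H\le17\Big(y(x,n)+\lambda\operatorname{Var}_PU+\frac{PD}H\Big).
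$$

With $C=17\cdot84c$, we obtain

$$
(\overline Q-\underline Q)(x)\le\Big(1+\frac CH\Big)PD+C\big(y(x,n)+\lambda\operatorname{Var}_PU\big). \tag{10}
$$

This also holds when $n=0$, because the left side is then $H=y(x,0)$.

Put $x=x_h$ in (10) and take $\mathbb E_k$. The left side becomes $\mathbb E_k(\overline V_h-\underline V_h)(s_h)$, and $PD$ becomes the same quantity at step $h+1$. Unrolling over $h$, and using $(1+C/H)^H\le e^C$ and Lemma 5, gives

$$
\Delta_k\le Ce^C\big(\mathbb E_kY_k+\lambda H^2\big). \tag{11}
$$

*Step 2: the total cost is bounded on every sample path.* Fix a tuple $x$. The numbers $\sigma_x\sqrt{\iota/n}-\lambda\sigma_x^2$, for $1\le n<K$, are nonincreasing in $n$. So the positive ones are the first $j$, for some $j\ge0$. By AM–GM their sum is at most

$$
2\sigma_x\sqrt{j\iota}-\lambda j\sigma_x^2\le\iota/\lambda .
$$

An episode visits $x$ at most once, so successive visits to $x$ have counts $n=0,1,2,\dots$. Also $\sum_{n=1}^K1/n\le2\iota$ and $H\le4H^2S\iota^2$. Summing over the at most $HSAB$ tuples gives

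$$
\sum_{k=1}^KY_k\le HSAB\,\big(\iota/\lambda+6H^2S\iota^2\big). \tag{12}
$$

*Step 3: expected costs are bounded by observed costs.* Since $\sigma_x\le H$ and $\iota>1/2$, we have $0\le Y_k\le R:=3H^3S\iota$. The inequality $e^{-u}\le1-u/2$ on $[0,1]$ gives $\mathbb E_ke^{-Y_k/R}\le e^{-\mathbb E_kY_k/(2R)}$. By the tower rule,

$$
\mathbb E\exp\Big(\frac1R\sum_{k=1}^K\big(\tfrac12\mathbb E_kY_k-Y_k\big)\Big)\le1 .
$$

By Markov's inequality, with probability at least $1-e^{-\iota}\ge1-p/2$,

$$
\sum_{k=1}^K\mathbb E_kY_k\le2\sum_{k=1}^KY_k+2R\iota. \tag{13}
$$

With probability at least $1-p$, both $E$ and (13) hold. Then (11)–(13) give

$$
\sum_{k=1}^K\Delta_k
=O\Big(\lambda HT+\frac{HSAB\iota}\lambda+H^3S^2AB\iota^2\Big)
=O\Big(\sqrt{H^2SABT\iota}+H^3S^2AB\iota^2\Big), \tag{14}
$$

where we used $\lambda\le\sqrt{SAB\iota/T}$ and $1/\lambda\le H^2+\sqrt{T/(SAB\iota)}$.

By (8), $(V_1^{\dagger,\nu^k}-V_1^{\mu^k,\dagger})(s_1)\le\Delta_k$, so (14) proves the regret bound. The output satisfies

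$$
\big(V_1^{\dagger,\nu^{\rm out}}-V_1^{\mu^{\rm out},\dagger}\big)(s_1)\le\min_k\Delta_k\le\frac1K\sum_{k=1}^K\Delta_k
=O\Big(\sqrt{\frac{H^3SAB\iota}K}+\frac{H^3S^2AB\iota^2}K\Big).
$$

For $C_0$ large enough, this is at most $\epsilon$ under the stated condition on $K$. ∎

**Remark 6** (Hoeffding bonus). Theorem 3 of Liu et al. (2021) concerns the same algorithm with the empirical variance in $\beta$ replaced by $H^2$. We still have $\beta+\gamma\ge c\,w(\widehat P,(U+L)/2)$, so the first two inequalities of (6) and Lemma 4 remain valid.

Define $y$ with $H$ in place of $\sigma_x$. For any $\lambda>0$, (7) gives $\beta+\gamma\le17c\,(y(x,n)+\lambda H^2+PD/H)$. Hence (10) holds with $H^2$ in place of $\operatorname{Var}_PU$. Inequalities (12) and (13) are unchanged, and the term $\lambda HT$ in (14) becomes $\lambda H^2T$.

Taking $\lambda=\sqrt{SAB\iota/(HT)}$ gives regret $O(\sqrt{H^3SABT\iota}+H^3S^2AB\iota^2)$ and sample complexity $O(H^4SAB\iota/\epsilon^2+H^3S^2AB\iota^2/\epsilon)$. These are the bounds of that theorem.
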